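# Lossless Symbolic Message Passing: Exact Recovery of Sigmoidal Relations from Symbols of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Abstractor passes on the relations among $m$ objects only through their product with $m$ input-independent symbols. For dense relations, the existing guarantee that nothing is lost requires symbols of dimension at least $m$. We show that, in exact real arithmetic, the dimension need not grow with $m$ at all, and that this depends on the activation function. Suppose that queries and keys have dimension $d$, and that messages are passed along both a relation and its reverse, as is automatic for symmetric relations. With sigmoid or tanh activation, almost every choice of symbols of dimension $8d(d+1)+1$ lets one step of message-passing determine the whole relation, on all inputs simultaneously. With arctan, dimension $O(d\log 2d)$ suffices, while $\min(d,m)$ is necessary. With linear, ReLU or GELU activation, or softmax with $d\ge2$, the same guarantee requires dimension at least $\lfloor m/2\rfloor-1$. We deduce universal approximation and adversarial error correction at a symbol dimension independent of $m$. The results concern identifiability. We give no efficient decoder, and we show that worst-case recovery needs numerical precision that grows with $m$.

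## 1. Introduction

Many reasoning tasks depend only on how objects compare with one another. To rank the players in a tournament, for example, one needs the table of pairwise results and nothing else about the players. A *relational bottleneck* builds this observation into a neural network, by letting later layers see only comparisons between objects (Webb et al., 2021; Kerg et al., 2022). Such a bottleneck is meant to discard the features of the objects. It should not also discard the relations.

The Abstractor of Altabaa et al. (2023) implements the bottleneck by symbolic message-passing. Each of $m$ objects is assigned a learned symbol in $\mathbb R^{d_s}$ that does not depend on the input. A relation matrix $R$ is computed by applying an activation to inner products of $d$-dimensional queries and keys. The module then outputs $RS$, where the rows of $S$ are the symbols. Inner products can approximate a large class of relations (Altabaa and Lafferty, 2024), so the remaining question is how much of $R$ survives multiplication by $S$. The function class analysis of Altabaa et al. (2023, Section 3.2) uses $m$ linearly independent symbols. Their error correction results (Sections 3.4 and 3.5) need either $d_s\ge m$ or a sparse relation. For dense relations, then, the theory asks for a module as wide as its input is long.

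In this paper we show that a fixed width is enough, for suitable activations. Call $S$ *lossless* if the outputs for a relation and its reverse determine the relation, for all queries and keys. We prove the following bounds on the dimension of lossless symbols, in exact arithmetic.

| Activation | Necessary | Sufficient, for almost every $S$ |
|---|---|---|
| sigmoid, tanh | $\min(d,m)$ | $8d(d+1)+1$ |
| arctan | $\min(d,m)$ | $81\,d\ln(4d)$ |
| linear, ReLU, GELU, SiLU, softplus | $\lfloor m/2\rfloor-1$ | $m$ |
| softmax ($d\ge2$) | $\lfloor m/2\rfloor-1$ | $m$ |

Softmax, linear, ReLU, sigmoid and tanh are all offered as options in the original architecture. The first three need a width linear in the number of objects, and the last two need a width independent of it. The upper bounds assume no sparsity, boundedness or general position of the inputs.

Injectivity for generic parameters is usually proved by counting dimensions, as in phase retrieval (Balan et al., 2006) and the finite witness theorem of Amir et al. (2023). That method uses one generic test per degree of freedom. Here it calls for about $4md$ columns of $S$, which is worse than the trivial bound $m$. Nikolaou et al. (2025) prove injectivity of language models, but over a finite vocabulary, whereas our inputs form a continuum.

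The closest problem is that of recovering a structured matrix from matrix-vector products. Halikias and Townsend (2022) treat low-rank, hierarchical and linearly parametrized families, and Musco and Ramesh (2026) treat fixed sparsity patterns. Amsel et al. (2025) approximate from any finite family $\mathcal F$ with $\tilde O(\sqrt{\log|\mathcal F|})$ products, which is about $\sqrt{md}$ for a discretization of our relations. Montealegre et al. (2017) reconstruct graphs in hereditary classes from short fingerprints, using an independent random hash at each vertex. The last two results succeed with high probability on each fixed input. An Abstractor keeps the same symbols for all inputs, which is a much stronger requirement. For instance, one random product recovers a fixed matrix $xx^\top$, but no $m-1$ fixed products recover every such matrix. We know of no earlier bound sublinear in $m$ that holds on all inputs for these activations.

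## 2. The Framework

### 2.1. Symbolic message-passing

One head of an Abstractor maps objects $o_1,\dots,o_m$ to queries $q_i=W_1\phi(o_i)$ and keys $k_i=W_2\phi(o_i)$ in $\mathbb R^d$. Collect these as the rows of $Q,K\in\mathbb R^{m\times d}$, and the symbols as the rows of $S\in\mathbb R^{m\times d_s}$. The relation and the abstract symbols are

$$R=\sigma(QK^\top),\qquad A=RS. \tag{2.1}$$

The activation $\sigma$ acts entrywise, except that softmax acts on rows. The outputs of different heads are concatenated.

The *reverse* of a head exchanges $W_1$ and $W_2$, and outputs $\sigma(KQ^\top)S$. For an entrywise activation this equals $R^\top S$. A symmetric head, with $W_1=W_2$, is its own reverse.

### 2.2. Lossless symbols

**Definition 2.1.** A symbol matrix $S$ is *lossless* for $(\sigma,d)$ if, for all $Q,K,Q',K'\in\mathbb R^{m\times d}$, the equalities

$$\sigma(QK^\top)S=\sigma(Q'K'^\top)S,\qquad \sigma(KQ^\top)S=\sigma(K'Q'^\top)S$$

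imply $\sigma(QK^\top)=\sigma(Q'K'^\top)$.

The definition does not involve the encoder $\phi$ or the projections. One lossless matrix therefore serves every encoder and every head of projection dimension at most $d$.

## 3. Symbol dimension and function classes

### 3.1. Lossless symbols of fixed dimension

**Theorem 3.1 (Lossless message-passing).** *Let $m,d\ge1$. Suppose that either*

*(a) $\sigma$ is the logistic sigmoid or $\tanh$, and $d_s>8d(d+1)$; or*

*(b) $\sigma=\arctan$ and $d_s\ge81\,d\ln(4d)$.*

*Then Lebesgue almost every $S\in\mathbb R^{m\times d_s}$ is lossless for $(\sigma,d)$.*

In particular, for one infinite sequence of independent standard Gaussian symbols, almost surely the first $m$ symbols are lossless for every $m$.

The proof occupies Sections 3.2–3.4. If the theorem failed, a pair of colliding relations could be made to move analytically with $S$. Their difference annihilates $S$ on both sides, so its row space and its column space must both move in many directions. We show that these activations do not allow that much motion on both sides.

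### 3.2. Collisions that move with the symbols

Put $n=2d$. Describe a pair of inputs by the *row labels* $z_i=(q_i,q_i')\in\mathbb R^n$ and the *column labels* $w_j=(k_j,k_j')\in\mathbb R^n$. The difference of the two relations is

$$\Delta_{ij}=\kappa(z_i,w_j):=\sigma(\langle q_i,k_j\rangle)-\sigma(\langle q_i',k_j'\rangle).$$

A matrix $S$ fails to be lossless exactly when some labels give

$$\Delta\ne0,\qquad \Delta S=0,\qquad S^\top\Delta=0. \tag{3.1}$$

Assume, for a contradiction, that the set of such $S$ is not null.

The triples $(S,z,w)$ satisfying (3.1) form a real analytic subset of the open set $\{\Delta\ne0\}$. Such a set is a countable union of analytic submanifolds (Bierstone and Milman, 1988, Section 2). By Sard's theorem, the projection to $S$ is a submersion at some point of one of them. Hence there are analytic functions $z_i(S),w_j(S)$ on a nonempty open set $\Omega$ for which (3.1) holds throughout $\Omega$.

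The rank of a continuous matrix function attains its maximum on an open set. Shrinking $\Omega$ finitely many times, we may therefore assume that:

- $\Delta$ has constant rank $r\ge1$, and a fixed $r\times r$ submatrix $\Delta[I_0,J_0]$ is invertible;
- every subcollection of the $2m$ labels, viewed as a map on $\Omega$, has constant rank.

Factor $\Delta=XY$, where

$$X=\Delta[:,J_0]\in\mathbb R^{m\times r},\qquad Y=\Delta[I_0,J_0]^{-1}\Delta[I_0,:]\in\mathbb R^{r\times m}.$$

Write $X_i$ for the rows of $X$ and $Y_j$ for the columns of $Y$. Both matrices have rank $r$, and $S^\top X=0$, $YS=0$.

Fix $S_0\in\Omega$. A dot will denote the derivative at $S_0$ in a direction $\xi\in\mathbb R^{m\times d_s}$. Differentiating the last two identities gives

$$S_0^\top\dot X(\xi)=-\xi^\top X(S_0),\qquad \dot Y(\xi)S_0=-Y(S_0)\,\xi. \tag{3.2}$$

As functions of $\xi$, the right sides are onto $\mathbb R^{d_s\times r}$ and $\mathbb R^{r\times d_s}$, respectively.

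For a set $P$ of labels, let $\mathcal M_P$ be the set of $S\in\Omega$ at which those labels take the same values as at $S_0$. We say that the labels in $P$ are *pinned*. By the constant rank theorem, $\mathcal M_P$ is an analytic manifold. Its tangent space $T_P$ at $S_0$ is the common kernel of the derivatives of the pinned labels, so

$$\operatorname{codim}T_P\le n|P|. \tag{3.3}$$

Any collection $P'$ of labels has constant rank on $\mathcal M_P$, equal to the rank of $P\cup P'$ minus the rank of $P$.

Let $P_0$ consist of the $2r$ labels $z_i$, $i\in I_0$, and $w_j$, $j\in J_0$. On $\mathcal M_{P_0}$, the row $X_i$ is a fixed analytic function $f(z_i)$, and the column $Y_j$ is a fixed analytic function $g(w_j)$. Thus

$$\kappa(z_i,w_j)=f(z_i)\,g(w_j)\qquad\text{on }\mathcal M_{P_0}. \tag{3.4}$$

### 3.3. Sigmoid and tanh relations

Since $\tanh x=2\,\mathrm{sigmoid}(2x)-1$, it is enough to treat $\sigma(x)=e^x/(1+e^x)$.

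Let $\mathcal A$ and $\mathcal B$ be the fields of germs at $0$ of meromorphic functions of the complex variables $t$ and $\tau$, respectively. Let $\mathcal R\cong\mathcal A\otimes_{\mathbb C}\mathcal B$ be the ring of finite sums $\sum_k a_k(t)b_k(\tau)$. These are the kernels of finite rank. The ring is a domain, closed under $\partial_t$ and $\partial_\tau$. Let $\mathcal K$ be its fraction field.

We use a theorem of Rosenlicht (1961): an invertible regular function on a product of two irreducible complex varieties is a product of functions on the factors. A unit of $\mathcal R$ and its inverse lie in a tensor product of finitely generated subalgebras of $\mathcal A$ and $\mathcal B$. Hence *every unit of $\mathcal R$ has the form $a(t)b(\tau)$*.

The next lemma is the only place where part (a) uses the form of the activation. Its first two steps are standard differential algebra. The last step compares poles, as in the identifiability argument of Fefferman (1994).

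**Lemma 3.1 (Finite-rank differences of sigmoids).** *Let $u,v\in\mathcal R$ be holomorphic at the origin, with real values there. If $F=\sigma(u)-\sigma(v)$ belongs to $\mathcal R$, then $\partial_t\partial_\tau F=0$.*

*Proof.* *Step 1: a nonzero ideal of $\mathcal R$ that is closed under $\partial_t$ equals $\mathcal R$.* Take a nonzero element $\sum_k a_kb_k$ of the ideal with the fewest terms. The $b_k$ are linearly independent, and we may divide by $a_1$ to make $a_1=1$. The $t$-derivative then has fewer terms, so it is zero and every $a_k$ is constant. The element is thus a nonzero member of $\mathcal B$, which is a unit.

*Step 2: if $e^u$ is algebraic over $\mathcal K$, then $\partial_t\partial_\tau u=0$.* Let $e^{Nu}+\dots+c_0=0$ be its minimal equation, so that $c_0\ne0$. Apply $\partial\in\{\partial_t,\partial_\tau\}$ and subtract $N\partial u$ times the equation. The result has lower degree, so its coefficients vanish. In particular $\partial c_0=N(\partial u)c_0$. Therefore $e^{Nu}$ is a constant multiple of $c_0$, and it lies in $\mathcal K$.

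The ideal $\{h\in\mathcal R:he^{Nu}\in\mathcal R\}$ is nonzero. It is closed under $\partial_t$, because

$$(\partial_th)e^{Nu}=\partial_t(he^{Nu})-N(\partial_tu)\,he^{Nu}.$$

Step 1 gives $e^{Nu}\in\mathcal R$, and likewise $e^{-Nu}\in\mathcal R$. So $e^{Nu}$ is a unit, equal to some $a(t)b(\tau)$. Then $N\partial_tu=a'/a$ does not depend on $\tau$.

*Step 3: reduction to additive $u$ and $v$.* Put $y=\sigma(u)$, so that $\sigma(v)=y-F$. Since $\sigma'=\sigma(1-\sigma)$, each of the two derivations gives

$$(\partial v-\partial u)\,y^2+\big(\partial u-(1+2F)\partial v\big)\,y+F(1+F)\,\partial v-\partial F=0.$$

If the coefficients of $y^2$ and $y$ vanish, then $F\partial v=0$, and so $\partial F=0$. In that case we are done. Otherwise $y$ is algebraic over $\mathcal K$, and hence so are $U=e^u=y/(1-y)$ and $V=e^v$. By Step 2,

$$u=\alpha(t)+\beta(\tau),\qquad v=\tilde\alpha(t)+\tilde\beta(\tau).$$

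In particular $U,V\in\mathcal R$, and

$$U-V=F\,(1+U)(1+V). \tag{3.5}$$

*Step 4: comparison of poles.* If each of $u,v$ depends on at most one variable, the conclusion is immediate. By symmetry, we may suppose instead that $\alpha$ and $\beta$ are both nonconstant. Then $1+U=1+e^\alpha e^\beta$ has tensor rank two, so it is not a unit. Choose a maximal ideal $\mathfrak m$ containing it.

By (3.5), $U-V\in\mathfrak m$, so $U\equiv V\equiv-1\pmod{\mathfrak m}$. Using (3.5) again gives $U-V\in\mathfrak m^2$. Hence

$$\partial_t(U-V)=\alpha'U-\tilde\alpha'V\in\mathfrak m,$$

and so $\alpha'-\tilde\alpha'\in\mathfrak m$. Nonzero elements of $\mathcal A$ are units, so $\alpha'=\tilde\alpha'$. Similarly $\beta'=\tilde\beta'$. Thus $V=cU$ for a constant $c$, and reduction modulo $\mathfrak m$ gives $c=1$. Therefore $F=0$. □

To use the lemma we need a row label and a column label that vary independently. We remove dependencies by pinning more labels. A probabilistic version of this idea appears in correlation rounding (Raghavendra and Tan, 2012).

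*Proof of Theorem 3.1(a).* Let $P\supseteq P_0$. Call a pair $(i,j)$ *independent for $P$* if the rank of $(\dot z_i,\dot w_j)$ on $T_P$ is the sum of the ranks of $\dot z_i$ and $\dot w_j$ on $T_P$. We claim that every independent pair satisfies

$$\dot X_i(\xi)\,\dot Y_j(\eta)=0\qquad\text{for all }\xi,\eta\in T_P. \tag{3.6}$$

By the constant rank theorem, $z_i$ and $w_j$ map a neighborhood of $S_0$ in $\mathcal M_P$ into analytic manifolds $Z$ and $W$, with tangent spaces $\dot z_i(T_P)$ and $\dot w_j(T_P)$. Independence says that $(z_i,w_j)$ is a submersion into $Z\times W$ at $S_0$. So (3.4) gives $\kappa(z,w)=f(z)g(w)$ on a full neighborhood of the base point in $Z\times W$.

Take analytic curves $z(t)$ in $Z$ and $w(\tau)$ in $W$ through the base points, with velocities $\dot z_i(\xi)$ and $\dot w_j(\eta)$. Along these curves, both inner products in the definition of $\kappa$ belong to $\mathcal R$. So does $\kappa=f(z(t))g(w(\tau))$. By Lemma 3.1 its mixed derivative at the origin is zero, which is (3.6).

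Now define two subspaces of $\mathbb R^r$:

$$\mathcal X_P=\operatorname{span}\{\dot X_i(\xi)^\top: i\le m,\ \xi\in T_P\},\qquad \mathcal Y_P=\operatorname{span}\{\dot Y_j(\xi): j\le m,\ \xi\in T_P\}.$$

Call row $i$ *active for $P$* if $\dot X_i(T_P)$ is not orthogonal to $\mathcal Y_P$. Enlarging $P$ cannot make an inactive row active.

Choose at most $r$ indices $j$ whose spaces $\dot Y_j(T_P)$ span $\mathcal Y_P$. Form $P^+$ by adding their labels $w_j$ to $P$. If row $i$ is active for $P$, then (3.6) fails for one of the chosen $j$, so that pair is not independent. With ranks taken on $T_P$ unless indicated,

$$\operatorname{rank}\big(\dot z_i|_{T_{P^+}}\big)\le\operatorname{rank}(\dot z_i,\dot w_j)-\operatorname{rank}\dot w_j<\operatorname{rank}\dot z_i .$$

Thus pinning at most $r$ labels lowers the rank of *every* active row label, however many rows there are.

Start from $P_0$ and repeat this operation $n$ times, ending with a set $P$. A row that is active at the end was active in every round, so $\dot z_i=0$ on $T_P$. But then $\dot X_i=0$ on $T_P$, and the row is inactive. Hence no row is active. We conclude that

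$$\dim\mathcal X_P+\dim\mathcal Y_P\le r,\qquad |P|\le r(n+2).$$

By (3.2) and (3.3), the matrices $\dot Y(\xi)S_0$ with $\xi\in T_P$ form a space of dimension at least $rd_s-rn(n+2)$. Their columns lie in $\mathcal Y_P$, so

$$d_s\dim\mathcal Y_P\ge rd_s-rn(n+2).$$

The same bound holds for $\mathcal X_P$. Adding the two gives $rd_s\ge2rd_s-2rn(n+2)$. Thus $d_s\le2n(n+2)=8d(d+1)$, a contradiction. □

### 3.4. Arctan relations

For $\sigma=\arctan$ we pin only $P_0$, and we bound the interaction of rows and columns on every submatrix at once. We use the following consequence of the theorem of Ax (1971). If $f_1,\dots,f_\ell$ are complex power series in several variables, without constant terms and linearly independent over $\mathbb Q$, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_\ell,e^{f_1},\dots,e^{f_\ell})\ge\ell .$$

For a space $\mathcal N$ of matrices, let $\mathcal N[I,J]$ be the space of their submatrices on rows $I$ and columns $J$.

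**Lemma 3.2 (Interactions on submatrices).** *In the setting of Section 3.2 with $\sigma=\arctan$, let $\mathcal N=\operatorname{span}\{\dot X(\xi)\dot Y(\xi):\xi\in T_{P_0}\}$. Then $\dim\mathcal N[I,J]\le n(|I|+|J|)$ for all $I,J$.*

*Proof.* Regard all functions as power series in local coordinates on $\mathcal M_{P_0}$ at $S_0$. Put

$$\mathcal E=\{\Delta_{ij}-\Delta_{ij}(S_0): i\in I\cup I_0,\ j\in J\cup J_0\}.$$

Let $\ell$ be the dimension of the complex span of $\mathcal E$. Let $\theta$ be the transcendence degree of the domain $\mathbb C[\mathcal E]$.

We have $e^{2\mathrm i\arctan x}=(1+\mathrm ix)/(1-\mathrm ix)$, and the labels in $P_0$ are constant. So for each $h\in\mathcal E$, the function $e^{2\mathrm ih}$ is rational in the $n(|I|+|J|)$ coordinates of the labels $z_i$, $i\in I$, and $w_j$, $j\in J$. Apply Ax's theorem to $2\mathrm i$ times a basis chosen from $\mathcal E$. This gives

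$$\ell\le\theta+n(|I|+|J|). \tag{3.7}$$

Let $\mathfrak m$ be the maximal ideal of $\mathbb C[\mathcal E]$ consisting of the functions that vanish at $S_0$. The set $\mathcal E$ spans $\mathfrak m/\mathfrak m^2$. This is a cotangent space of an irreducible variety of dimension $\theta$, so its dimension is at least $\theta$. By (3.7),

$$\dim\big(\mathfrak m^2\cap\operatorname{span}\mathcal E\big)\le n(|I|+|J|).$$

For $i\in I$ and $j\in J$, consider

$$h_{ij}=\big(X_i-X_i(S_0)\big)\big(Y_j-Y_j(S_0)\big).$$

The entries of both factors lie in the span of $\mathcal E$, so $h_{ij}\in\mathfrak m^2$. Expanding the product and using $X_iY_j=\Delta_{ij}$ shows that $h_{ij}$ also lies in the span of $\mathcal E$. Hence the $h_{ij}$ span at most $n(|I|+|J|)$ dimensions. The same is then true of their quadratic Taylor terms $\xi\mapsto\dot X_i(\xi)\dot Y_j(\xi)$. The dimension spanned by these quadratic forms equals $\dim\mathcal N[I,J]$. □

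The rest is linear algebra, based on an observation of Flanders (1962). If $L_0$ has maximal rank in a real linear space of linear maps, then every $L$ in that space satisfies

$$L(\ker L_0)\subseteq\operatorname{im}L_0. \tag{3.8}$$

Otherwise $L_0+\epsilon L$ would have larger rank for small $\epsilon\ne0$.

**Lemma 3.3 (Products of moving factors).** *Let $n\ge2$ and $r,p\ge1$. Let $B:T\to\mathbb R^{m\times r}$ and $C:T\to\mathbb R^{r\times m}$ be linear maps on a finite-dimensional space. Suppose that:*

*(i) each row of $B(\xi)$, as a linear function of $\xi$, has rank at most $n$;*

*(ii) for some $U,V\in\mathbb R^{m\times p}$, the map $\xi\mapsto(U^\top B(\xi),\,C(\xi)V)$ has rank at least $2r(p-n)$;*

*(iii) $\mathcal N=\operatorname{span}\{B(\xi)C(\xi):\xi\in T\}$ satisfies $\dim\mathcal N[I,J]\le n(|I|+|J|)$ for all $I,J$.*

*Then $p<20\,n\ln(2n)$.*

*Proof.* We may assume $p\ge8n$.

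*Step 1: removing the dependence on $m$.* Some minor of order $2r(p-n)$ of the map in (ii) is a nonzero polynomial in the entries of $(U,V)$. Its degree is at most $2rp$, so one of its monomials involves at most $2rp$ rows of $U$ and $V$ in total. The polynomial stays nonzero when all other rows are set to zero. Delete the corresponding rows of $B$ and columns of $C$. Conditions (i)–(iii) persist for the smaller matrices, and now $\dim\mathcal N\le2nrp$.

Choose the columns $u_1,\dots,u_p$ of $U$ and $v_1,\dots,v_p$ of $V$ to be independent standard Gaussian vectors. Then (ii) holds almost surely. Define

$$T_l=\{\xi\in T: u_k^\top B(\xi)=0,\ C(\xi)v_k=0\text{ for }k\le l\},$$

$$\mathcal N_l=\{N\in\mathcal N:u_k^\top N=0,\ Nv_k=0\text{ for }k\le l\},\qquad D_l=\dim\mathcal N_l .$$

*Step 2: $D_l$ decays geometrically.* Almost surely, $v=v_{l+1}$ maximizes the rank of the map $N\mapsto Nv$ on $\mathcal N_l$. By (3.8), all columns of all matrices in $\mathcal N_{l+1}$ lie in $\mathcal N_lv_{l+1}$. This space has dimension at most $h=D_l-D_{l+1}$. In the same way, all their rows lie in one space of dimension at most $h$.

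Choose sets $I$ and $J$ of at most $h$ coordinates on which these two spaces project injectively. A matrix in $\mathcal N_{l+1}$ is determined by its submatrix on $I\times J$. So (iii) gives $D_{l+1}\le2n(D_l-D_{l+1})$, and therefore

$$D_l\le2nrp\,e^{-l/(2n+1)}. \tag{3.9}$$

*Step 3: $D_l$ is still large near the end.* Let $e_k\ge0$ be $2r$ minus the rank of $\xi\mapsto(u_k^\top B(\xi),C(\xi)v_k)$ on $T_{k-1}$. By (ii), $\sum_{k\le p}e_k\le2rn$. Split the last $8n$ indices into $4n$ consecutive pairs. One of the pairs gives an index $l\ge p-8n$ with $e_{l+1}+e_{l+2}\le r/2$.

Put $W=C(T_l)v_{l+1}\subseteq\mathbb R^r$ and $H=\mathcal N_lv_{l+1}$. The codimension of $W$ is at most $e_{l+1}$. For $\xi\in T_{l+1}$ and $\eta\in T_l$, polarization shows that

$$B(\xi)C(\eta)+B(\eta)C(\xi)\in\mathcal N_l .$$

Multiplying by $v_{l+1}$ removes the second term. Hence $B(\xi)W\subseteq H$ for every $\xi\in T_{l+1}$.

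The restriction $B(\xi)|_W$ is therefore determined by a fixed set of $\dim H$ rows of $B(\xi)$. By (i), these restrictions span at most $n\dim H\le nD_l$ dimensions. On the other hand, the row vectors $u_{l+2}^\top B(\xi)$, $\xi\in T_{l+1}$, span at least $r-e_{l+2}$ dimensions. Their restrictions to $W$ span at least $r-e_{l+1}-e_{l+2}\ge r/2$ dimensions. Thus $nD_l\ge r/2$.

*Step 4: conclusion.* Combine this with (3.9). The factor $r$ cancels, leaving

$$p\le8n+(2n+1)\ln(4n^2p).$$

At $p=20n\ln(2n)$ we have $4n^2p\le5(2n)^4$, so the right side is at most $10n\ln(2n)+13n$, which is less than $p$. The left side minus the right side is increasing for $p>2n+1$. So the inequality fails for all $p\ge20n\ln(2n)$. □

*Proof of Theorem 3.1(b).* Apply Lemma 3.3 with $T=T_{P_0}$, $B=\dot X$, $C=\dot Y$ and $p=\lfloor d_s/2\rfloor$. Condition (i) holds because $X_i=f(z_i)$ on $\mathcal M_{P_0}$. Condition (iii) is Lemma 3.2.

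For (ii), let $U$ and $V$ be two disjoint blocks of $p$ columns of $S_0$. By (3.2), the two components of the map depend on disjoint blocks of columns of $\xi$. The map therefore has rank $2rp$ on $\mathbb R^{m\times d_s}$. By (3.3), its rank on $T_{P_0}$ is at least $2rp-2rn$.

The lemma gives $\lfloor d_s/2\rfloor<40d\ln(4d)$. Hence $d_s<80d\ln(4d)+1<81d\ln(4d)$, a contradiction. □

### 3.5. Lower bounds

The next result shows that the dependence on $d$, the choice of activation and the reverse head all matter. It applies to every symbol matrix, however chosen.

**Theorem 3.2 (Necessary symbol dimension).**

*(a) If $\sigma$ is sigmoid, tanh or arctan, every lossless $S$ has $d_s\ge\min(d,m)$.*

*(b) Suppose that $\sigma(x)-\sigma(-x)=cx$ for a constant $c\ne0$, as for linear, ReLU, GELU, SiLU and softplus activations. Alternatively, suppose that $\sigma$ is softmax and $d\ge2$. Then every lossless $S$ has $d_s\ge\lfloor m/2\rfloor-1$.*

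*Both bounds hold even if only symmetric inputs $Q=K$ are considered.*

*(c) If $\sigma$ is sigmoid, tanh or arctan, and $RS$ alone determines $R$ for all $Q,K$, then $d_s\ge m$.*

*Proof.* (a) Let $k=\min(d,m)>d_s$. Choose a nonzero $\alpha\in\mathbb R^k$ with $\sum_{i\le k}\alpha_is_i=0$, where the $s_i$ are the rows of $S$. For small $\epsilon>0$, both the identity $I_k$ and $\sigma^{-1}(\sigma(I_k)+\epsilon\alpha\alpha^\top)$ are positive definite. Realize each as the Gram matrix of $k$ vectors in $\mathbb R^d$, and set the remaining vectors to zero. The two relations differ by $\epsilon\alpha\alpha^\top$, padded with zeros, and this matrix annihilates $S$.

(b) Suppose $d_s\le\lfloor m/2\rfloor-2$. Split the indices into sets $I$ and $J$, each of size at least $d_s+2$. Choose nonzero $\alpha,\beta\in\mathbb R^m$, supported on $I$ and $J$ respectively, and orthogonal to the columns of $S$ and to the all-ones vector $\mathbf 1$. Then $E=\alpha\beta^\top+\beta\alpha^\top$ is nonzero and satisfies $ES=0$ and $E\mathbf 1=0$.

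In the first case, take the one-dimensional inputs $Q=K=\beta+\alpha$ and $Q'=K'=\beta-\alpha$. Their relations differ by $cE$.

For softmax, choose $t_i$ with $2\sinh t_i=\alpha_i$, and set

$$q_i=(t_i,1),\quad q_i'=(-t_i,1)\quad(i\in I),\qquad q_j=q_j'=(\operatorname{sgn}\beta_j,\ \ln|\beta_j|)\quad(j\in J).$$

When $\beta_j=0$, take $q_j=q_j'=0$ instead. Inner products within $I$, and within $J$, agree for the two inputs. For $i\in I$ and $j\in J$,

$$e^{\langle q_i,q_j\rangle}-e^{\langle q_i',q_j'\rangle}=\alpha_i\beta_j .$$

So the exponentiated Gram matrices differ by $E$. Since $E\mathbf 1=0$, they have the same diagonal matrix $D$ of row sums. The softmax relations differ by $D^{-1}E\ne0$, and $D^{-1}ES=0$. In both cases, padding with zeros covers larger $d$.

(c) Take all queries equal to one unit vector. Then $R=\mathbf 1y^\top$, where $y$ ranges over an open subset of $\mathbb R^m$. The map $y\mapsto y^\top S$ is injective there only if $d_s\ge m$. □

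### 3.6. Class of relational functions computable at fixed symbol dimension

Let $d_*$ be the least integer $d_s$ allowed by Theorem 3.1 for the given activation and the given $d$.

**Corollary 3.1 (Function class).** *Let $\sigma$ be sigmoid, tanh or arctan, and let $d_s\ge d_*$. For almost every $S$, the following holds. Take any finite collection of heads that is closed under reversal, with continuous encoders and projection dimension at most $d$. On any compact set of input sequences, every continuous real function of the relation tensor is a uniform limit of feedforward networks applied to the whole output sequence of one message-passing step.*

*Proof.* Let $S$ be lossless. The relation tensors that occur form a compact set. On that set, multiplication by $S$ is continuous and injective, so it has a continuous inverse. The target is therefore a continuous function of the output. Feedforward networks are dense in the continuous functions on a compact subset of Euclidean space (Hornik et al., 1989). □

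The readout uses the abstract symbols jointly. Unlike in the construction with $d_s=m$, the relations of object $i$ need not be recoverable from its own abstract symbol.

*Remark 3.1.* In exact arithmetic, losslessness persists during training, by an argument used by Nikolaou et al. (2025). Suppose that the parameters, including $S$, are initialized from a density. Suppose also that each update is a real analytic map of the whole parameter space, with Jacobian determinant not identically zero. Such a map is a local diffeomorphism outside a null set, so preimages of null sets are null. The exceptional set of Theorem 3.1 does not depend on the other parameters. So, under the hypotheses of that theorem, the symbols are almost surely lossless after every update.

### 3.7. Robustness and error correction

Suppose that an adversary, who knows the symbols and the input, may overwrite any $e$ coordinates in each row of $RS$ and of $R^\top S$. The coordinates may differ from row to row. All other coordinates are exact.

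**Corollary 3.2 (Adversarial errors).** *Let $\sigma$ be sigmoid, tanh or arctan. There are symbols of dimension $d_*+2e$ for which every relation is determined by its corrupted outputs. No symbols of dimension less than $\min(d,m)+2e$ have this property.*

*Proof.* We compose lossless symbols with a Reed–Solomon code. Let $S_*\in\mathbb R^{m\times d_*}$ be lossless. Put $S=S_*G$, where $G_{kl}=l^{k-1}$ for $k\le d_*$ and $l\le d_*+2e$. Each row of $RS$ lists $d_*+2e$ values of a polynomial of degree less than $d_*$, whose coefficients are the corresponding row of $RS_*$. Two different such lists disagree in at least $2e+1$ places. So $RS_*$ is determined, as is $R^\top S_*$, and these determine $R$.

Conversely, suppose $d_s<\min(d,m)+2e$, and delete $\min(2e,d_s)$ columns of $S$. By the proof of Theorem 3.2(a), two different symmetric relations have the same outputs on the remaining columns. Overwriting at most $e$ columns of each output makes the two outputs equal. □

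Small errors in *all* coordinates behave differently. They cannot be tolerated uniformly in $m$ at a fixed symbol dimension.

**Proposition 3.1 (Precision).** *Let $m\ge2$, let $\sigma$ be entrywise with $c=|\sigma(1)-\sigma(-1)|>0$, and let $S$ have entries in $[-1,1]$. There are two symmetric relations with $d=1$ that differ by $c$ in some entry, while their outputs differ by at most $c\,m\,2^{-\lfloor m/2\rfloor/d_s}$ in every entry.*

*Proof.* Take disjoint index sets $I,J$ of size $k=\lfloor m/2\rfloor$. The $2^k$ subset sums of the symbols in $I$ lie in a cube of side $k$. Divide each side into $N=\lceil2^{k/d_s}\rceil-1$ equal parts. Then $N\ge2^{k/d_s}/2$ and $N^{d_s}<2^k$, so two sums share a cell. Their difference gives a nonzero $\alpha\in\{0,\pm1\}^m$, supported on $I$, with $\|S^\top\alpha\|_\infty\le m2^{-k/d_s}$. Choose $\beta$ on $J$ in the same way. The inputs $Q=K=\beta\pm\alpha$ have relations that differ by $\pm c(\alpha\beta^\top+\beta\alpha^\top)$, and the claim follows. □

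Worst-case recovery thus needs about $m/(2d_s)-\log_2m$ bits per coordinate or more. The exact arithmetic in Theorem 3.1 cannot be replaced by any precision independent of $m$.

## 4. Discussion

In exact arithmetic, a relational bottleneck of fixed width can preserve all the relations among arbitrarily many objects. This holds for sigmoid, tanh and arctan relations passed in both directions. It gives one reason to prefer symmetric heads, or heads paired with their reverses, since a lone asymmetric head needs $m$ dimensions.

The proofs also explain the role of the activation. For softmax and the rectifier-type activations, two relations can differ by a low-rank matrix whose row and column factors both vary freely. Such a difference can be placed in the kernel of any narrow symbol matrix. For the sigmoid, Lemma 3.1 rules this out.

Several questions remain. The bound for arctan is within a factor $O(\log 2d)$ of optimal when $m\ge d$, but for sigmoid and tanh there is a gap between $d$ and $d^2$. Theorem 3.2(b) concerns one step of one head and its reverse, with unrestricted queries and keys. It leaves open how far further layers or auxiliary heads can compensate. Finally, our arguments supply no efficient decoder and no bound on the size of the readout in Corollary 3.1. In view of Proposition 3.1, a decoder that is stable at fixed width would have to restrict the inputs or allow a small probability of failure.
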